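# A Study of the Broyden Family on Convex Functions: No Safeguard against Singularity, and a Sharp Threshold at DFP

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which updates of the Broyden family give $\liminf\|g_k\|=0$ when Wolfe steps are taken on a convex $C^2$ function that is bounded below and has a bounded Hessian. Let $\phi=0$ denote the DFP update and $\phi=1$ the BFGS update, and let $\Phi\le 1$ be nondecreasing. We prove that all positive definite updates with $\phi_k\ge\Phi(s_k^TB_ks_k/y_k^Ts_k)$ have this property, for all Wolfe constants, if and only if $\Phi\ge0$ and $\Phi>0$ on $(1,\infty)$. In particular, the updated matrix may be arbitrarily close to singular, and the DFP update may be used whenever $s_k^TB_ks_k\le y_k^Ts_k$. We also show that, with suitably chosen strong Wolfe steps, Fletcher's switching update can fail on a uniformly convex function, and the $\omega$-optimal member of the family can fail on a convex function of three or more variables.

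**Keywords:** unconstrained optimization, Broyden family, self-correction, Wolfe line search, global convergence

## 1. Introduction

To minimize a function $f$ on $R^n$, a method of the Broyden family takes steps
$$x_{k+1}=x_k-\lambda_kH_kg_k,\qquad H_k=B_k^{-1},\quad g_k=\nabla f(x_k),$$
and updates its matrix by
$$B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{h_k}+\frac{y_ky_k^T}{b_k}+(1-\phi_k)h_kv_kv_k^T. \tag{1}$$
Here $s_k=x_{k+1}-x_k$, $y_k=g_{k+1}-g_k$, and
$$a_k=y_k^TH_ky_k,\quad b_k=y_k^Ts_k,\quad h_k=s_k^TB_ks_k,\quad v_k=\frac{y_k}{b_k}-\frac{B_ks_k}{h_k}.$$
The DFP update has $\phi_k=0$ and the BFGS update has $\phi_k=1$. Most other proposals choose $\phi_k$ as a function of the two ratios
$$t_k=h_k/b_k,\qquad \alpha_k=a_k/b_k .$$
Put
$$\mu_k=t_k\alpha_k\ge1,\qquad \tau_k=\mu_k-\phi_k(\mu_k-1). \tag{2}$$
If $B_k$ is positive definite and $b_k>0$, then $B_{k+1}$ is positive definite exactly when $\tau_k>0$.

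Powell [12] proved that BFGS with the Wolfe line search gives $\liminf\|g_k\|=0$ on convex functions. Byrd, Nocedal and Yuan [3] extended this to $\phi_k\in[\nu,1]$ with $\nu>0$. Zhang and Tewarson [14] admitted $\phi_k>1$ under the safeguard $\tau_k\ge\nu$, which keeps the update away from singularity; see also Byrd, Liu and Nocedal [2]. More recently, Ding et al. [5] obtained complexity bounds for BFGS on convex functions, and B. Liu et al. [9] showed that DFP can fail even on uniformly convex functions.

One might conclude that a convergent update must keep a fixed distance both from DFP and from singularity. The update of Dennis and Wolkowicz [4] (the DW update),
$$\phi_k=\frac{1}{1/t_k+1-1/\mu_k},$$
does neither. Yet Han and Liu [7] proved its convergence on uniformly convex functions, and Liu and Han [10] on convex functions. The proof in [10] rests on the particular rates at which this $\phi_k$ approaches the two extremes. This raises the question of what is really required of a parameter that depends on the iteration data. We obtain the following answers.

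* **Near singularity there is no restriction.** Every positive definite choice with $\phi_k\ge\nu>0$ is globally convergent, so the safeguard of [2, 14] can be dropped.
* **Near DFP there is a sharp threshold.** For nondecreasing $\Phi\le1$, the bound $\phi_k\ge\Phi(t_k)$ guarantees convergence for all Wolfe line searches if and only if $\Phi\ge0$ and $\Phi(t)>0$ for all $t>1$. No rate of growth is needed. Theorem 4 also treats bounds that depend monotonically on both ratios, provided they are bounded away from zero for large $t_k$.
* **Some natural rules fail.** With suitable strong Wolfe steps, Fletcher's switch between DFP and BFGS [6] fails on a uniformly convex function. The rule that takes the symmetric rank-one (SR1) update whenever it is positive definite, and BFGS otherwise, fails on a convex function. For $n\ge3$, so does the member of the family that minimizes the measure $\omega$ of [4].

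The analyses in [3, 10, 12, 14] bound $\det B_k$ from below, which is impossible when $\tau_k$ may be arbitrarily small. We use instead $\det(B_k+Kg_kg_k^T)$, with $K$ depending on the number of iterations. A small $\tau_k$ reduces $\det B_{k+1}$, but it enlarges $g_{k+1}^TH_{k+1}g_{k+1}$, and the two effects offset each other. The use of a recurrence for $g_k^TH_kg_k$ goes back to Powell's analysis of exact line searches [11].

Sections 2–4 prove convergence, Section 5 gives the counterexamples, and Section 6 combines them.

## 2. Preliminaries

We work under the hypothesis used in [10].

**Assumption H.** The function $f$ is convex, $C^2$ and bounded below, and $\|\nabla^2f(x)\|\le M$ whenever $f(x)\le f(x_1)$.

Define
$$D_k=-g_k^Ts_k,\quad \kappa_k=\frac{g_{k+1}^Ts_k}{D_k},\quad \gamma_k=g_k^TH_kg_k,\quad \delta_k=\frac{D_k^2}{b_k}.$$
The Wolfe conditions, with constants $0<c_1\le c_2<1$, read
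$$f(x_k)-f(x_{k+1})\ge c_1D_k,\qquad \kappa_k\ge-c_2 .$$
The strong Wolfe conditions also require $\kappa_k\le c_2$. Since $D_k=\lambda_k\gamma_k$ and $h_k=\lambda_k^2\gamma_k$, we have
$$\delta_k=t_k\gamma_k,\qquad D_k=(1+\kappa_k)\delta_k\ge(1-c_2)\delta_k,\qquad b_k=(1+\kappa_k)^2\delta_k. \tag{3}$$

A *run* is a sequence generated by (1) from any $x_1$ and any symmetric positive definite $B_1$, with Wolfe steps, $\tau_k>0$ and $g_k\ne0$ for all $k$. It is *globally convergent* if $\liminf\|g_k\|=0$. Throughout Sections 2–4 we consider a run on a function satisfying Assumption H. The first two lemmas are standard.

**Lemma 1.** *We have $\|y_k\|^2\le Mb_k$, $\ \sum_k\delta_k<\infty$, and $\sup_k\|g_k\|<\infty$.*

**Proof:** The level set is convex, so $y_k=\bar Gs_k$ for an average Hessian with $0\preceq\bar G\preceq MI$. This gives the first claim (Powell [12]). The second follows from (3) and the first Wolfe condition. For the third, $f$ decreases along $x_k-\lambda g_k$ for $0\le\lambda\le1/M$, by a total of at least $\|g_k\|^2/(2M)$. Hence $\|g_k\|^2\le2M(f(x_1)-\inf f)$. □

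**Lemma 2** (*see* [2, 3])**.** *With $q_k=\|B_ks_k\|^2/h_k=\|g_k\|^2/\gamma_k\le{\rm Tr}(B_k)$,*
$$\mathrm{Tr}(B_{k+1})=\mathrm{Tr}(B_k)-q_k+\frac{\|y_k\|^2}{b_k}+(1-\phi_k)h_k\|v_k\|^2,\qquad \det B_{k+1}=\frac{\tau_k}{t_k}\det B_k .$$

**Lemma 3.** *Let $\Gamma_k=(\mu_k-1)\gamma_k/\tau_k$. Then*
$$\gamma_{k+1}=\kappa_k^2\delta_k+\Gamma_k,\qquad g_k^TH_{k+1}g_{k+1}=\Gamma_k-\kappa_k\delta_k .$$

**Proof:** We omit the index $k$. The inverse of the BFGS update is
$$\hat H=(I-sy^T/b)H(I-ys^T/b)+ss^T/b .$$
Since $v^Ts=0$, we have $v^T\hat Hv=v^THv=(\mu-1)/h$. The Sherman–Morrison formula then gives $v^TH_{k+1}v=(\mu-1)/(h\tau)$.

From $v=y/b+g/D$ we get
$$g_{k+1}=Dv+\frac{\kappa}{1+\kappa}\,y .$$
The first identity follows from $H_{k+1}y=s$, $v^Ts=0$, $D^2/h=\gamma$ and (3). Subtracting $y^TH_{k+1}g_{k+1}=\kappa(1+\kappa)\delta$ gives the second. □

The next lemma replaces the usual determinant estimate. Its right-hand side does not involve $\tau_k$.

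**Lemma 4.** *For $K>0$ define*
$$P_k=\det(B_k+Kg_kg_k^T),\qquad \beta_k=\frac{\mu_k}{t_k+K\delta_k},\qquad 
\xi_k=\begin{cases}\ln(1+K\kappa_k^2\delta_k/2),&\phi_k\le1/2,\\ 0,&\phi_k>1/2.\end{cases}$$
*If $\phi_k\ge0$, then*
$$\ln\frac{P_{k+1}}{P_k}\ge\ln\beta_k+\xi_k-\ln\Big(1+\frac{\phi_k}{K\gamma_k}\Big).$$

**Proof:** We have $P_k=(1+K\gamma_k)\det B_k$. By Lemmas 2 and 3,
$$\frac{P_{k+1}}{P_k}=\frac{\tau_k+K\gamma_k(\mu_k-1)+\tau_kK\kappa_k^2\delta_k}{t_k+K\delta_k}.$$
By (2),
$$\Big(1+\frac{\phi_k}{K\gamma_k}\Big)\big(\tau_k+K\gamma_k(\mu_k-1)\big)\ge\tau_k+\phi_k(\mu_k-1)=\mu_k .$$
It remains to note that $\tau_k\ge\mu_k/2$ when $\phi_k\le1/2$. □

The Wolfe conditions do not bound $\kappa_k$ from above. The following lemma uses convexity to limit the effect of a large $\kappa_k$.

**Lemma 5.** *Let $T\ge2$ and $C_T=16T/(c_1(1-c_2))^2$. If $\phi_k\le1/2$, $t_k\le T$ and $\gamma_{k+1}>C_T\gamma_k$, then*
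$$\gamma_{k+1}\le2\kappa_k^2\delta_k\qquad\text{and}\qquad t_{k+1}^2\gamma_{k+1}\le C_T\gamma_k .$$

**Proof:** Since $\tau_k\ge\mu_k/2$, we have $\Gamma_k\le2\gamma_k\le c_1\gamma_{k+1}/2$. By Lemma 3,
$$\kappa_k^2\delta_k\ge\gamma_{k+1}/2>T\gamma_k\ge\delta_k .$$
This proves the first claim. It also shows that $\kappa_k>1$, because $\kappa_k>-1$.

The second identity of Lemma 3 now gives
$$-g_k^Ts_{k+1}\le\lambda_{k+1}\Gamma_k\le c_1D_{k+1}/2 .$$
By the first Wolfe condition and convexity,
$$c_1D_{k+1}\le f(x_k)-f(x_{k+2})\le-g_k^T(s_k+s_{k+1})\le D_k+c_1D_{k+1}/2 .$$
Using (3) and $\kappa_k^2\delta_k\le\gamma_{k+1}$, we obtain
$$c_1(1-c_2)t_{k+1}\gamma_{k+1}\le c_1D_{k+1}\le 2D_k\le4\kappa_k\delta_k\le4\sqrt{T\gamma_k\gamma_{k+1}}.$$
Squaring proves the second claim. □

Call step $k$ *$\eta$-regular* if $|t_k-1|\le\eta$, $|\alpha_k-1|\le\eta$ and $0\le\phi_k\le\eta$.

**Lemma 6.** *There are an integer $L$ and a number $\eta>0$, depending only on $c_1$ and $c_2$, with the following property. If steps $j,\dots,j+L$ are $\eta$-regular, then $\gamma_m\le\gamma_j/4$ for some $m$ with $j<m<j+L$.*

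**Proof:** Rescale $f$ and change variables linearly so that $B_j=I$ and $\gamma_j=\|g_j\|^2=1$. This preserves convexity, the Wolfe conditions, regularity and the ratios of the $\gamma_i$.

Let $\eta\le1/2$. Lemma 5 with $T=2$ gives
$$\gamma_{i+1}\le4C_2\gamma_i\qquad(j\le i<j+L). \tag{4}$$
For fixed $L$, the numbers $\gamma_i$ and $b_i\le2\delta_i+2\gamma_{i+1}$ in this block are therefore bounded independently of $\eta$.

Put $\hat s=B_i^{1/2}s_i/\sqrt{h_i}$, $\hat y=H_i^{1/2}y_i/\sqrt{b_i}$ and $\hat v=\sqrt{h_i}H_i^{1/2}v_i$. Then
$$H_i^{1/2}B_{i+1}H_i^{1/2}=I-\hat s\hat s^T+\hat y\hat y^T+(1-\phi_i)\hat v\hat v^T,$$
where $\|\hat s\|=1$, $\|\hat y\|^2=\alpha_i$, $\hat s^T\hat y=t_i^{-1/2}$ and $\|\hat v\|^2=\mu_i-1$. Moreover,
$$\|H_i^{1/2}(y_i-B_is_i)\|^2=b_i(\alpha_i+t_i-2).$$
Hence, for fixed $L$ and uniformly as $\eta\to0$, we have $B_{i+1}=I+o(1)$ and $s_i=y_i+o(1)$ for $j\le i<j+L$. In particular, $x_{j+L}-x_j=g_{j+L}-g_j+o(1)$.

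Let $S=\sum_{i=j}^{j+L-1}\gamma_i$. For small $\eta$, the first Wolfe condition, convexity, (3) and (4) give
$$\tfrac12c_1(1-c_2)S\le f(x_j)-f(x_{j+L})\le\|x_{j+L}-x_j\|\le2+\sqrt{\gamma_{j+L}}\le2+2\sqrt{C_2S}.$$
Thus $S\le\bar S$, where $\bar S$ depends only on $c_1$ and $c_2$. Choose $L>4\bar S$ first and $\eta$ afterwards. Then some term of $S$ is less than $1/4$. □

## 3. Results when the gradients stay away from zero

We impose the following conditions on the parameters. None of them is an upper bound.

* **(S1)** $\phi_k\ge0$ for all $k$.
* **(S2)** There are $T$ and $\nu_0>0$ such that $\phi_k\ge\nu_0$ whenever $t_k\ge T$.
* **(S3)** For every $\eta>0$ there is $\nu(\eta)>0$ such that $\phi_k\ge\nu(\eta)$ whenever $t_k\ge1+\eta$ and $\alpha_k\le1+\nu(\eta)$.

We may take $T\ge2$, $\nu_0\le1/2$ and $\nu(\eta)\le1$. In this section we assume (S1)–(S3) and
$$\|g_k\|\ge\epsilon>0\quad\text{for all }k. \tag{5}$$
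Constants may depend on the run, but not on $k$ or $N$.

**Lemma 7.** $\displaystyle \mathrm{Tr}(B_{N+1})+\sum_{k=1}^N\frac{\phi_k}{\gamma_k}=O(N^2).$

**Proof:** By Lemma 1, $\|\sqrt{h_k}\,y_k/b_k\|^2\le Mt_k$. Hence Lemma 2 gives
$$\mathrm{Tr}(B_{k+1})\le\mathrm{Tr}(B_k)+M-\phi_kq_k+|1-\phi_k|\big(Mt_k+2\sqrt{Mt_kq_k}\big).$$
We estimate the last term in two cases.

*Case (1):* $\phi_k\ge\nu_0$. Then $|1-\phi_k|\le\phi_k/\nu_0$. Also $t_k/q_k=\delta_k/\|g_k\|^2\to0$. So the term is at most $\phi_kq_k/2$ for large $k$. This way of absorbing it follows [3, 10].

*Case (2):* $\phi_k<\nu_0$. Then $t_k<T$, and the term is at most $MT+2\sqrt{MT\,\mathrm{Tr}(B_k)}$.

For all large $k$ we therefore have
$$\mathrm{Tr}(B_{k+1})+\tfrac12\phi_kq_k\le\Big(\sqrt{\mathrm{Tr}(B_k)}+\sqrt{M(1+T)}\Big)^2 .$$
It follows that $\mathrm{Tr}(B_k)=O(k^2)$. Summation then gives $\sum_{k\le N}\phi_kq_k=O(N^2)$. Finally, $q_k\ge\epsilon^2/\gamma_k$. □

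Since $\sum\delta_k<\infty$, the Cauchy–Schwarz inequality applied to the tail of the series gives
$$S_N:=\sum_{k=1}^N\sqrt{\delta_k}=o(\sqrt N).$$
From now on we take $K=N^{3/2}/S_N$ in Lemma 4. For large $N$ we have $1\le K=O(N^{3/2})$. Define
$$e_k=\ln(1+K\delta_k)+\ln\Big(1+\frac{\phi_k}{K\gamma_k}\Big),\qquad E_k=e_k+|\ln\beta_k|+\xi_k .$$
These numbers are nonnegative and depend on $N$. Because $\phi_kt_k=K\delta_k\cdot\phi_k/(K\gamma_k)$,
$$\ln(1+\phi_kt_k)\le e_k. \tag{6}$$

**Lemma 8.** $\sum_{k=1}^NE_k=o(N)$.

**Proof:** By Lemma 7 and $\ln(1+x)\le\min\{x,\sqrt x\}$,
$$\sum_{k\le N}e_k\le\sqrt K\,S_N+O(N^2/K)=N^{3/4}S_N^{1/2}+O(N^{1/2}S_N)=o(N).$$
We have $P_1\ge\det B_1$, and Lemmas 1 and 7 give $P_{N+1}=O(N^{2n})$. Summing Lemma 4, we get
$$\sum_{k\le N}(\ln\beta_k+\xi_k)\le o(N). \tag{7}$$

It remains to control the negative part of $\ln\beta_k$. Note that
$$\frac1{\beta_k}=\frac1{\alpha_k}+\frac{K\delta_k}{\mu_k}. \tag{8}$$
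Fix $\eta>0$. If $1/\alpha_k>1+\eta$, then $\alpha_k<1$ and $t_k\ge1/\alpha_k>1+\eta$. In this case (S3) gives $1/\alpha_k\le\phi_kt_k/\nu(\eta)$. So in every case
$$1/\beta_k\le(1+\eta)(1+K\delta_k)\big(1+\phi_kt_k/\nu(\eta)\big).$$
By (6),
$$\max\{0,-\ln\beta_k\}\le\eta+\big(1+1/\nu(\eta)\big)e_k .$$
Since $\eta$ is arbitrary, the negative parts have sum $o(N)$. Together with (7), this proves the lemma. □

**Corollary 1.** *For each $\eta>0$, all but $o(N)$ of the steps $k\le N$ are $\eta$-regular and satisfy $K\gamma_k\le1$.*

**Proof:** By Lemma 8, it suffices to show that both properties hold when $E_k$ is below a threshold independent of $k$ and $N$. As $E_k\to0$, we have $K\delta_k\to0$, $\beta_k\to1$ and $\phi_kt_k\to0$. Then $\alpha_k\to1$ by (8). Since $t_k\ge1/\alpha_k$, we get $t_k\ge1-o(1)$, $\phi_k\to0$ and $K\gamma_k=K\delta_k/t_k\to0$. Once $\phi_k<\nu(\eta)$ and $\alpha_k\le1+\nu(\eta)$, condition (S3) forces $t_k<1+\eta$. □

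## 4. Convergence analysis

By Corollary 1 and Lemma 6, $\gamma_k$ falls geometrically over most of the run. We show that the other steps cannot make up for this. Put
$$Z_k=\ln\Big(1+\frac1{K\gamma_k}\Big).$$

**Lemma 9.** *Under (S1)–(S3) and (5), there is a constant $C$ such that*
$$Z_k-Z_{k+1}\le C(1+E_k+E_{k+1})\qquad(1\le k<N).$$

**Proof:** If $\phi_k\ge\nu_0$, then $Z_k-Z_{k+1}\le Z_k\le e_k/\nu_0$.

Let $\phi_k<\nu_0$, so that $\phi_k\le1/2$ and $t_k<T$. We always have
$$Z_k-Z_{k+1}\le\max\{0,\ln(\gamma_{k+1}/\gamma_k)\},$$
so we may suppose that $\gamma_{k+1}>C_T\gamma_k$. The first conclusion of Lemma 5 gives
$$\frac1{t_{k+1}}=\frac{\beta_{k+1}(1+K\gamma_{k+1})}{\mu_{k+1}}\le\beta_{k+1}(1+2K\kappa_k^2\delta_k)\le4\beta_{k+1}\exp(\xi_k).$$
The second conclusion then gives
$$\ln(\gamma_{k+1}/\gamma_k)\le\ln(16C_T)+2E_{k+1}+2E_k.\qquad\Box$$

**Theorem 1.** *Suppose that Assumption H holds. Every run whose parameters satisfy (S1)–(S3) has $\liminf_{k\to\infty}\|g_k\|=0$.*

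**Proof:** Otherwise (5) holds. Take $L$ and $\eta$ from Lemma 6. Call an index $k$ *good* if $k+L\le N$, steps $k,\dots,k+L$ are $\eta$-regular, and $K\gamma_k\le1$. By Corollary 1, only $o(N)$ indices $k\le N$ are not good.

We move from index $1$ to index $N$ as follows. From a good index $k$, move to an index $m$ with $k<m<k+L$ and $\gamma_m\le\gamma_k/4$. Since $K\gamma_k\le1$, this gives $Z_m-Z_k\ge\ln(5/2)$. From any other index $k$, move to $k+1$.

There are $o(N)$ moves of the second kind. By Lemmas 8 and 9, they decrease $Z$ by at most $o(N)$ in total. There are at least $(N-o(N))/L$ moves of the first kind. Hence
$$Z_N\ge\frac{\ln(5/2)}{L}N-o(N).$$
On the other hand, $1/\gamma_N\le\mathrm{Tr}(B_N)/\epsilon^2=O(N^2)$ and $K\ge1$, so $Z_N=O(\ln N)$. This is a contradiction. □

If the level set is bounded, it follows in the usual way that $f(x_k)\to\min f$.

**Corollary 2.** *Under Assumption H, each of the following choices is globally convergent with the Wolfe line search:*

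*(a) any positive definite updates with $\phi_k\ge\nu>0$;*

*(b) any positive definite updates with $\phi_k\ge t_k/(1+t_k)$;*

*(c) the SR1 update when $a_k<b_k$, and BFGS otherwise;*

*(d) the DFP update when $h_k\le b_k$, and BFGS otherwise.*

**Proof:** Conditions (S1)–(S3) are immediate for (a), (b) and (d). The SR1 update has
$$\phi_k=\frac{t_k}{t_k-1},\qquad\tau_k=\frac{t_k(1-\alpha_k)}{t_k-1}. \tag{9}$$
If $\alpha_k<1$, then $t_k>1$, so $\phi_k>1$ and $\tau_k>0$. Thus (c) is a case of (a). □

Part (b) contains Hoshino's update [8] and the DW update, and hence the main theorem of [10]. Part (c) is the switching BFGS/SR1 update studied by Al-Baali [1]. Its $\tau_k$ has no positive lower bound, so it is not covered by the safeguarded theory.

## 5. Counterexamples

We first show that going beyond DFP can destroy convergence, even if this is done only when $t_k$ is small.

**Theorem 2.** *Let $n\ge2$, and let the Wolfe constants satisfy $c_1\le1/2$. Consider a rule $\phi_k=\Phi(t_k,\alpha_k)$ that always gives $\tau_k>0$ and gives $\tau_k\ge1/2$ when $\alpha_k\le1/2$. Suppose that, for some $t_*>0$, there are arbitrarily large $\alpha$ with $\Phi(t_*,\alpha)<0$. Then there are a convex $C^2$ function on $R^n$ with bounded level sets and a run with strong Wolfe steps that converges to a nonstationary point.*

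**Proof:** Take $n=2$ first. Choose $\alpha_*>1$ such that
$$\Phi(t_*,\alpha_*)<0,\qquad \mu:=t_*\alpha_*>1,\qquad \mu t_*\ge c_2^{-2}.$$
By (2), the corresponding value $\tau_*$ exceeds $\mu$. Choose an integer $p\ge1$ with
$$2\mu(\mu/\tau_*)^p\le1/8,\qquad \mu\alpha_*^p\ge c_2^{-2}.$$

We prescribe the ratios periodically. In each period, $\alpha_k=\alpha_*$ for $p$ steps and then $\alpha_k=\alpha_*^{-p}/2$ for one step. In all steps $t_k=\mu/\alpha_k$. The rule determines $\tau_k$, and $\tau_kt_k\ge c_2^{-2}$. Put
$$\kappa_k=-(\tau_kt_k)^{-1/2}\in[-c_2,0).$$

We now realize these numbers. Let $\mathbf e_1,\mathbf e_2$ be the coordinate vectors. We maintain the relations
$$H_k=\frac{u_ku_k^T}{\sigma_k}+w_k\mathbf e_2\mathbf e_2^T,\quad \mathbf e_1^Tu_k=\mathbf e_2^Tg_k=1,\quad r_k:=-g_k^Tu_k>0,\quad w_k\sigma_k=(\mu-1)r_k^2. \tag{10}$$
They hold for $x_1=0$, $g_1=(-1,1)^T$, $u_1=\mathbf e_1$, $\sigma_1=1$ and $w_1=\mu-1$.

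Under (10), the search direction is $(r_k/\sigma_k)u_{k+1}$, where
$$u_{k+1}=u_k-(\mu-1)r_k\mathbf e_2 .$$
Set
$$\sigma_{k+1}=\alpha_k\sigma_k,\quad \ell_k=\frac{(1+\kappa_k)\mu r_k}{\sigma_{k+1}},\quad s_k=\ell_ku_{k+1},\quad y_k=\sigma_{k+1}\ell_k\mathbf e_1 .$$
Then
$$b_k=\sigma_{k+1}\ell_k^2,\quad a_k=\alpha_kb_k,\quad h_k=\mu\sigma_k\ell_k^2,\quad D_k=\mu r_k\ell_k,\quad r_{k+1}=-\kappa_k\mu r_k .$$
So the step has the prescribed $\alpha_k$, $t_k$ and $\kappa_k$. The secant equation shows that $H_{k+1}$ has the form in (10), and Lemma 2 gives $w_{k+1}=\mu w_k/\tau_k$. The choice of $\kappa_k$ preserves the last relation of (10).

In each period $\sigma_k$ is halved and $w_k$ is multiplied by at most $1/8$. Hence $\sigma_k\to0$, and both $r_k$ and $\ell_k=O(\sqrt{w_k/\sigma_k})$ are summable. Thus $u_k$ and $x_k$ converge.

Let $X_k$ be the first coordinate of $x_k$, so that $X_{k+1}=X_k+\ell_k$. Take a smooth $\chi\ge0$, supported in $(0,1)$, symmetric about $1/2$ and with integral $1$. Define $\psi$ by $\psi(0)=0$, $\psi'(0)=-1$ and
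$$\psi''(X)=\sum_k\sigma_{k+1}\,\chi\big((X-X_k)/\ell_k\big).$$
The supports are disjoint and $\sigma_k\to0$, so $\psi''$ is continuous. For $R>\sup\|x_k\|$, let
$$f(x)=\psi(\mathbf e_1^Tx)+\mathbf e_2^Tx+\max\{0,\|x\|-R\}^3 .$$
This function is convex, $C^2$ and coercive, and $\nabla f(x_k)=g_k$. By the symmetry of $\chi$,
$$f(x_k)-f(x_{k+1})=-\tfrac12(g_k+g_{k+1})^Ts_k=\tfrac12(1-\kappa_k)D_k\ge c_1D_k .$$
So the strong Wolfe conditions hold, while $\|g_k\|\ge1$ for all $k$.

For $n>2$, use the same formula for $f$ and extend $H_1$ by an identity block. □

**Corollary 3.** *The conclusion of Theorem 2 holds for each of the following rules:*

*(a) SR1 when $h_k<b_k$ or $a_k<b_k$, and BFGS otherwise ($n\ge2$);*

*(b) the positive definite member of the family that minimizes $\omega(H_kB_{k+1})$, where $\omega(A)=\mathrm{Tr}(A)/(n\det(A)^{1/n})$ ($n\ge3$).*

**Proof:** For (a), use (9) and $t_*=1/2$. For (b), the matrix $H_kB_{k+1}$ has trace $n-2+\alpha_k+\tau_k$ and determinant $\tau_k/t_k$. When $\mu_k>1$, the minimizer therefore has
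$$\tau_k=\frac{n-2+\alpha_k}{n-1}\ge\frac12 .$$
For $t_k=1/n$ this exceeds $\mu_k$, which means that $\phi_k<0$. □

Rule (b) is the dimension-dependent update discussed in [4]. It is different from the DW update.

The second example concerns (S3). Its geometry, a DFP orbit accumulating on a circle for a function close to $\|x\|^2/2$, is due to B. Liu et al. [9]. We need in addition that $a_k>b_k$ at every step and that $h_k/b_k$ is as close to $1$ as we please, so we give a complete construction. Interpolation by disjoint bump functions is a known device; see, for example, [13].

**Theorem 3.** *Let $T>1$, and let the Wolfe constants satisfy $c_1\le1/2$ and $c_2>1/T$. There are $f\in C^2(R^2)$ with $\frac12I\preceq\nabla^2f\preceq\frac32I$ and a DFP run with strong Wolfe steps such that, for all $k$,*
$$1<t_k<T,\qquad\alpha_k>1,\qquad\|g_k\|\ge1/2 .$$

**Proof:** *Step 1: constants.* Choose $0<z_1<z_2$ close to a number $z>0$ with $1/c_2<1+z^2<T$, and extend $z_j$ with period two. We can arrange that
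$$1+z_j^2<T,\qquad \bar\kappa_j:=\frac{z_j}{(1+z_j^2)z_{j+1}}<c_2 .$$
Then $l_j:=z_j+1/z_j-1/z_{j+1}$ is positive. Put
$$\Lambda=l_1/l_2,\qquad c_3=\frac{z_1}{1+\Lambda},\qquad c_4=\Lambda(c_3+z_2),\qquad c_5=\Lambda z_2-z_1 .$$
Since $l_j/z_j=1+z_j^{-2}-(z_1z_2)^{-1}$, we have $l_1/z_1>l_2/z_2$, and so $c_5>0$. Also
$$c_3+c_4=z_1+\Lambda z_2. \tag{11}$$

*Step 2: the matrices.* Identify $R^2$ with $\mathbb C$, and denote the real inner product by a dot. Write $s_j=\ell_ju_j$ with $|u_j|=1$, and $y_j=m_js_j$ with $m_j=m_j'+\mathrm im_j''$. Let $\rho_j=(\det H_j)^{1/2}$.

In two dimensions, the secant equation and the determinant determine the matrix. With $u=u_{j-1}$ and $m=m_{j-1}$,
$$H_j=\frac{uu^T+\rho_j^2(\mathrm imu)(\mathrm imu)^T}{m'},\qquad B_j=\frac{(mu)(mu)^T+\rho_j^{-2}(\mathrm iu)(\mathrm iu)^T}{m'}. \tag{12}$$
For DFP, Lemma 2 gives $\rho_{j+1}=\rho_j\alpha_j^{-1/2}$. We also write
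$$g_j=-(X_j+\mathrm iY_j)u_{j-1},\qquad u_j=e^{\mathrm i\theta_j}u_{j-1}.$$

*Step 3: a cycle of two iterations.* Let $k$ be odd, and put $\rho=\rho_k$ and $R=|x_k|$. Suppose that $3/4\le R\le1$, $g_k=x_k$, $Y_k>0$, and
$$\Big|\frac{X_k}{R\rho}-\frac1{z_1}\Big|\le\rho^{1/2},\qquad|m_{k-1}''|\le\rho^{1/4},\qquad|m_{k-1}'-1+c_4\rho^{3/2}|\le\rho^{7/4}. \tag{13}$$
For $j=k,k+1$, let $u_j$ be the direction of $-H_jg_j$. Define the two new gradients by
$$m_k=1+c_3\rho^{3/2}+\mathrm i\rho^{1/2},\qquad g_{k+2}=x_{k+2},$$
and choose $\ell_j$ from the linear equation
$$X_{j+1}=-g_{j+1}\cdot u_j=R\rho/z_{j+1}.$$

The estimates below hold as $\rho\to0$, with constants depending only on $z_1$ and $z_2$. They are obtained first for $j=k$. This gives $\rho_{k+1}=\rho(1+O(\rho^{3/2}))$ and
$$g_{k+1}-x_{k+1}=(m_k-1)s_k=O(\rho^{3/2}),$$
after which they follow for $j=k+1$.

By (12), $-H_jg_j$ is a positive multiple of
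$$\big[X_j+\mathrm im_{j-1}\rho_j^2(m_{j-1}'Y_j-m_{j-1}''X_j)\big]u_{j-1}.$$
Since $Y_j=R+O(\rho)$, we find
$$\theta_j=\rho\big(z_j+O(\rho^{1/2})\big),\qquad -g_j\cdot u_j=R\rho\big(z_j+1/z_j+O(\rho^{1/2})\big).$$
Consequently,
$$\ell_j=R\rho\big(l_j+O(\rho^{1/2})\big)>0,\qquad\kappa_j=-\bar\kappa_j+o(1). \tag{14}$$
The condition $g_{k+2}=x_{k+2}$ means that $m_{k+1}=1-(m_k-1)(\ell_k/\ell_{k+1})e^{-\mathrm i\theta_{k+1}}$. Thus
$$m_{k+1}'=1-c_4\rho^{3/2}+O(\rho^2),\qquad m_{k+1}''=-\Lambda\rho^{1/2}+O(\rho). \tag{15}$$

Formula (12) now gives $t_j=1+z_j^2+o(1)$ and
$$\alpha_j=\frac{(m_j'\cos\theta_j-m_j''\sin\theta_j)^2+O(\rho^2)}{m_{j-1}'m_j'}=1+m_j'-m_{j-1}'-2m_j''\theta_j+O(\rho^2).$$
The coefficient of $\rho^{3/2}$ is $c_3+c_4-2z_1$ for $j=k$, and $2\Lambda z_2-c_3-c_4$ for $j=k+1$. By (11), both equal $c_5$. Hence
$$\alpha_j=1+c_5\rho^{3/2}+O(\rho^{7/4})>1,\qquad \sqrt{\rho_j}-\sqrt{\rho_{j+1}}\asymp\rho_j^2, \tag{16}$$
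where $\asymp$ means that the ratio lies between two positive constants. Finally,
$$|x_j|^2-|x_{j+1}|^2=-\ell_j(x_j+x_{j+1})\cdot u_j=(1+\bar\kappa_j+o(1))D_j\asymp\rho_j^2. \tag{17}$$

*Step 4: the infinite sequence.* Start with $x_1=g_1=1$, a small $\rho_1>0$ and $m_0=1-c_4\rho_1^{3/2}$. Choose $u_0$ so that $X_1=\rho_1/z_1$ and $Y_1>0$, and define $H_1$ by (12).

Over a cycle, $R\rho$ changes by a factor $1+O(\rho^{3/2})$. Together with (15), this shows that (13) holds again at $k+2$ when $\rho$ is small. Also $Y_{k+2}=R+O(\rho)>0$. By (16) and (17), the total decrease of $|x_j|^2$ is $O(\sqrt{\rho_1})$, so $|x_j|\ge3/4$ throughout. The construction therefore continues indefinitely, and $\rho_j\downarrow0$ by (16).

*Step 5: the function.* We claim that, for some $c_6>0$ independent of $\rho_1$,
$$|x_j-x_p|\ge c_6\rho_j\qquad(p>j). \tag{18}$$
Since $u_r/x_r=(\mathrm i+o(1))/|x_r|$, step $r$ increases the argument of the iterate by an amount $\asymp\rho_r$. This proves (18) if the total increase from $j$ to $p$ is at most $\pi/2$.

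Otherwise $\sum_{r=j}^{p-1}\rho_r$ is bounded below by a positive constant. By (16) and (17),
$$|x_j|-|x_p|\asymp\sum_{r=j}^{p-1}\rho_r^2\asymp\sqrt{\rho_j}-\sqrt{\rho_p}.$$
The middle expression proves (18) if $\rho_p\ge\rho_j/2$, and the last expression proves it if $\rho_p<\rho_j/2$.

Let $\chi$ be smooth and supported in the unit disc, with $\chi(0)=1$. Define
$$f(x)=\tfrac12|x|^2+\sum_j\chi\Big(\frac{3(x-x_j)}{c_6\rho_j}\Big)\,(g_j-x_j)\cdot(x-x_j).$$
By (18), the summands have disjoint supports. Since $g_j-x_j=O(\rho_j^{3/2})$, the $j$th summand has $C^2$ norm $O(\rho_j^{1/2})$. The series therefore converges in $C^2$, and the Hessian bounds hold when $\rho_1$ is small.

We have $f(x_j)=|x_j|^2/2$ and $\nabla f(x_j)=g_j$. The strong Wolfe conditions follow from (14) and (17). The stated bounds on $t_j$, $\alpha_j$ and $\|g_j\|$ follow from Steps 3 and 4. □

Fletcher's switching update [6] is DFP when $a_k>b_k$ and BFGS otherwise. It produces the run of Theorem 3. Taking $T>1/c_2$, we obtain the following.

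**Corollary 4.** *For all Wolfe constants with $c_1\le1/2$, Fletcher's switching update with strong Wolfe steps can fail to be globally convergent on a uniformly convex $C^2$ function of two variables.*

## 6. A necessary and sufficient condition

For fixed $s_k$ and $y_k$, enlarging $B_k$ increases $t_k$ and decreases $\alpha_k$. Since DFP is poor at correcting large eigenvalues, it is natural to consider lower bounds on $\phi_k$ that increase with $B_k$ in this sense.

**Theorem 4.** *Let $\Phi:(0,\infty)^2\to(-\infty,1]$ be nondecreasing in $t$ and nonincreasing in $\alpha$. Assume either that $\Phi$ does not depend on $\alpha$, or that $\inf_\alpha\Phi(T,\alpha)>0$ for some $T$. The following statements are equivalent.*

*(a) For all $n$, all $f$ satisfying Assumption H and all Wolfe constants, every run with $\phi_k\ge\Phi(t_k,\alpha_k)$ is globally convergent.*

*(b) For all convex $f\in C^2(R^2)$ with bounded level sets and all Wolfe constants, every run with $\phi_k=\Phi(t_k,\alpha_k)$ and strong Wolfe steps is globally convergent.*

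*(c) $\Phi\ge0$, and for every $t>1$ there is $\alpha>1$ with $\Phi(t,\alpha)>0$.*

*If $\Phi\ge0$, the equivalence remains true with (b) restricted to uniformly convex functions.*

**Proof:** Clearly (a) implies (b).

Assume (b). If $\Phi$ is negative at some point, it remains negative as $\alpha$ increases. Since $\Phi\le1$ gives $\tau_k\ge1$, Theorem 2 then contradicts (b). So $\Phi\ge0$. If the second part of (c) fails at some $T'>1$, then $\Phi=0$ on $\{t\le T',\ \alpha>1\}$. Theorem 3 then contradicts (b), with a uniformly convex function. Thus (b) implies (c).

Assume (c), and let $\phi_k\ge\Phi(t_k,\alpha_k)$. Then (S1) holds. Condition (S2) holds by hypothesis, or with $T=2$ if $\Phi$ does not depend on $\alpha$. Given $\eta>0$, choose $\bar\alpha>1$ with $\Phi(1+\eta,\bar\alpha)>0$. Then (S3) holds with
$$\nu(\eta)=\min\{\bar\alpha-1,\ \Phi(1+\eta,\bar\alpha)\}.$$
Theorem 1 gives (a). □

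For example, take finite $A,T>0$, and use DFP when $t_k<T$ and $\alpha_k>A$, and BFGS otherwise. This method is globally convergent under Assumption H for all Wolfe line searches if and only if $T\le1$ or $A>1$.

These results have three limits. Theorem 1 gives no rate of convergence. The necessity statements concern all steps allowed by the Wolfe conditions, so a particular line search might avoid the counterexamples. Finally, Theorem 4 does not classify the bounds that depend on $\alpha$ and have $\inf_\alpha\Phi(t,\alpha)=0$ for every $t$.
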